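\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\unif}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Information Continuity for Approximate Posterior Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Posterior Matching (APM) is an active learning rule that queries the example whose logit distribution is nearest, in 2-Wasserstein distance $W$, to the capacity-achieving input of the label channel. For binary logistic regression with power constraint $P$, Canal, Bloch and Rozell bounded the resulting loss of information by $K_PW$, with $K_P$ of order $1+\sqrt P$. We determine the worst-case loss up to absolute constants for every distance, every power and every number of classes, and we determine it exactly at small distances. This requires the capacity-achieving input of the softmax channel, which we show is a regular simplex, with an additional atom at the origin at low power when there are at least three classes. For two classes, the best linear constant has order $\min\{\sqrt P,1/\sqrt P\}$. If moreover $P\le16$, the least information at any distance $W\le\sqrt P$ is exactly the capacity at power $(\sqrt P-W)^2$; this formula fails for $P\ge17$. Our binary bounds give nontrivial guarantees under log-concave posteriors, for which we show that the earlier bound always exceeds the capacity.
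\end{abstract}

\section{Introduction}
A Bayesian active learner tries to spend each label on an example that reveals as much as possible about the model parameters \citep{lindley,mackay}. Evaluating this information gain for every candidate is expensive, so practical methods rank candidates by a cheaper score. It is then important to know how much information a good score guarantees.

\citet{canal21} derived such a score from feedback coding. They regard the logit of an example as the input to a noisy channel whose output is the label. Their rule, \emph{Approximate Posterior Matching} (APM), minimizes the Wasserstein distance from the distribution of this input to the capacity-achieving distribution. Its justification is their information continuity theorem, which says that in binary logistic regression the information lost is at most a constant times this distance. The theorem leaves open the true dependence on the distance and on the input power, and it does not cover more than two classes.

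Our main contribution is a sharp form of this theorem for softmax regression with any number of classes. We first identify the capacity-achieving distribution. We then show that, up to absolute constants and until it saturates, the worst-case loss is the sum of an explicit linear term and an explicit quadratic term in the distance. The coefficient of the linear term is optimal. It decays exponentially in $\sqrt P$, whereas the earlier constant grows with the power $P$.

For two classes we obtain closed-form results: the exact worst-case loss at all distances when $P\le16$, its exact limit as $P\to\infty$, and a multiplicative guarantee relative to the best example in the pool for every $P$. We also give a sharp guarantee for the Gaussian score that is used to implement APM.

\subsection{Related Work}
The closest result is Theorem 3.1 of \citet{canal21}, which we recall in \eqref{eq:old}. We know of no later improvement of it. APM itself adapts the posterior matching scheme of \citet{shayevitz}. For the logistic channel and log-concave posteriors, \citet{canal19} lower bound the information gain in terms of the variance of the logit. Their bounds require the query to have equiprobable answers or a zero-mean logit, and ours need neither condition.

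\citet{polyanskiy} prove Wasserstein continuity bounds for entropy and apply them to interference channels. \citet{cao} prove that, on finite alphabets, mutual information falls at least quadratically away from the optimal inputs, an inequality in the direction opposite to the one APM needs. In experimental design, \citet{go} study a relaxation of the worst-case information gain over a Kullback--Leibler ball of priors. These works do not determine the worst case over a Wasserstein ball for the channels considered here.

Several of our tools are known. The binary capacity is due to \citet{canal21}, who follow \citet{singh}. The least entropy of a softmax vector with logits of given norm was found by \citet[Theorem 3.1]{zhai} in a study of attention layers; we include a proof because we need the equality cases. On--off signaling at low power is familiar from capacity per unit cost \citep{verdu}. Our upper bound starts from the variational inequalities of \citet{barber} and \citet{nguyen}, to which we add a truncation.

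\section{Softmax Regression as a Communications Model}
Let labels take values in $\{1,\dots,K\}$, with $K\ge2$. An example $x\in\R^d$ and parameters $\theta\in\R^{K\times d}$ produce logits $L=\theta x$, and the label equals $k$ with probability
\[q_k(L)=\frac{e^{L_k}}{\sum_j e^{L_j}}.\]
A common shift of the logits has no effect, so we take the columns of $\theta$, and hence $L$, in the space
\[V=\Bigl\{\ell\in\R^K:\sum_k\ell_k=0\Bigr\},\qquad \ip{\ell}{z}=\frac{K}{K-1}\sum_k\ell_kz_k,\qquad |\ell|^2=\ip\ell\ell .\]
The vectors $v_k=e_k-\frac1K\mathbf 1$ have unit norm and form a regular simplex. Let $f(s)=1/(1+e^{-s})$. When $K=2$, the map $s\mapsto sv_1$ is an isometry from $\R$ onto $V$ and $q_1(sv_1)=f(s)$. We thus recover the logistic channel of \citet{canal21} with the same normalization.

Information is measured in nats. We write $D$ for relative entropy, $h$ for binary entropy and $\unif$ for the uniform distribution on the labels. An input $L\sim p$ carries information
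\begin{equation}\label{eq:info}
I(p)=\min_Q\E D(q(L)\,\|\,Q)=\E D(q(L)\,\|\,\unif)-D(\E q(L)\,\|\,\unif),
\end{equation}
where the minimum is attained at $Q=\E q(L)$. As a minimum of linear functionals, $I$ is concave. At iteration $n$, each example $x$ in the unlabeled pool $\Ucal_n$ induces a distribution $p_x$ of $\theta x$ under the current posterior. Its information gain is $I(p_x)$, and the best available gain is $\widetilde C_n=\max_{x\in\Ucal_n}I(p_x)$.

\subsection{Channel Capacity}
For $P>0$, let $\C_P=\{p:\E_p|L|^2\le P\}$ and $C=\sup_{p\in\C_P}I(p)$. Put $b=\ln(K-1)$ and, for $s\ge0$,
\begin{equation}\label{eq:g}
g(s)=D(q(sv_1)\,\|\,\unif)=sf(s-b)-\ln\frac{e^s+K-1}{K}=\int_0^s xf'(x-b)\,dx .
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:N}
N(s):=sg'(s)-2g(s)=\int_0^s x^2f''(x-b)\,dx .
\end{equation}
If $K\ge3$, then $N$ increases on $[0,b]$ and afterwards decreases to $-2\ln K$. It therefore has a unique positive zero $a_K$, and $a_K>b$. Set $a_2=0$. For every $K$ we have $N(s)<0$ when $s>a_K$. Define
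\[a=\max\{\sqrt P,a_K\},\qquad \alpha=\frac{P}{a^2},\qquad \Delta=a-b>0,\qquad S_{\alpha,s}=(1-\alpha)\delta_0+\frac\alpha K\sum_{k=1}^K\delta_{sv_k}.\]

\begin{prop}[Capacity of Softmax Regression]\label{prop:cap}
The unique maximizer of $I$ over $\C_P$ is $p^*=S_{\alpha,a}$, and $C=\alpha g(a)$.
\end{prop}
Thus $\alpha$ is the probability that the optimal input is nonzero, and $\Delta$ is the log-odds of the favored label at a nonzero input. For $K=2$ we have $\alpha=1$, $\Delta=\sqrt P$ and $p^*=B_{\sqrt P}$, where $B_t=\frac12(\delta_t+\delta_{-t})$, in agreement with \citet{canal21}. All proofs are in Appendix \ref{app:proofs}.

\subsection{Approximate Posterior Matching}
Let $W_2(p,p')$ be the minimum of $(\E|L-L'|^2)^{1/2}$ over couplings of $p$ and $p'$. APM chooses $P$ so that $p_x\in\C_P$ for all $x\in\Ucal_n$, and queries an example that minimizes $W_2(p_x,p^*)$. For $K=2$, \citet[Theorem 3.1]{canal21} show that
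\begin{equation}\label{eq:old}
\widetilde C_n-I(p_x)\le C-I(p_x)\le K_P\,W_2(p_x,B_{\sqrt P}),\qquad K_P=\tfrac14\sqrt P+k_0 .
\end{equation}
Here $k_0=\max_s sf'(s)\approx0.224$, and $K_P$ is the constant from their proof, converted to nats.

They also show that a log-concave prior, such as their Gaussian prior, makes every $p_x$ log-concave, so that $p^*$ is never attained. The next result quantifies this obstruction.

\begin{prop}\label{prop:floor}
Let $K=2$. Every log-concave $p$ satisfies $W_2(p,B_{\sqrt P})\ge\frac12\sqrt P$. Consequently $K_PW_2(p,B_{\sqrt P})>P/8\ge C$.
\end{prop}
Under a log-concave prior, \eqref{eq:old} is therefore weaker than the trivial statement $I(p_x)\ge0$. To see what the distance really certifies, we study the \emph{worst-case loss}
\[\omega(w)=\sup\{C-I(p):p\in\C_P,\ W_2(p,p^*)\le w\}.\]
Since $\widetilde C_n\le C$, every $x\in\Ucal_n$ satisfies
\begin{equation}\label{eq:regret}
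\widetilde C_n-I(p_x)\le\omega\bigl(W_2(p_x,p^*)\bigr).
\end{equation}
No smaller nondecreasing function has this property for all priors and pools. Indeed, given $p\in\C_P$, let $\theta$ have two independent columns with distributions $p^*$ and $p$, and take the pool $\{e_1,e_2\}$. Then $\widetilde C_1=C$ and $p_{e_2}=p$.

\section{APM in Softmax Regression}
The worst-case loss is governed by a slope and a length scale,
\[\kappa=\sqrt P\,f'(\Delta)=\sqrt\alpha\,g'(a),\qquad R=\sqrt\alpha\,\Delta .\]

\begin{theorem}[Sharp Information Continuity]\label{thm:main}
Let $K\ge2$, $P>0$ and $w>0$.
\begin{enumerate}
\item[(a)] We have
\[\omega(w)\le\kappa w+24\,C\,\frac{w^2}{R^2}.\]
\item[(b)] If $w\le R$, then
\[\omega(w)\ge\frac1{14}\Bigl(\kappa w+C\,\frac{w^2}{R^2}\Bigr).\]
If $w\ge R$, then $C/12\le\omega(w)\le C$.
\item[(c)] If $r=w/\sqrt\alpha$ satisfies $r\le a$ and $r\le2f'(\Delta-r)$, then
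\[\omega(w)=\alpha\bigl(g(a)-g(a-r)\bigr),\]
and $S_{\alpha,a-r}$ attains this loss. In particular, $\omega(w)/w\to\kappa$ as $w\to0$.
\end{enumerate}
\end{theorem}
Hence $\omega(w)$ is within absolute constant factors of $\min\{C,\ \kappa w+Cw^2/R^2\}$, uniformly in $K$, $P$ and $w$. For two classes, writing $W=W_2(p_x,B_{\sqrt P})$, part (a) and \eqref{eq:regret} give
\[\widetilde C_n-I(p_x)\le\sqrt P\,e^{-\sqrt P}\,W+24\,C\,\frac{W^2}{P}.\]
The theorem also identifies the best constant in a linear bound such as \eqref{eq:old}.

\begin{corollary}\label{cor:linear}
The optimal linear constant $\Lambda(K,P)=\sup_{w>0}\omega(w)/w$ satisfies
\[\frac{C}{12R}\le\Lambda(K,P)\le\frac{6C}{R}.\]
In particular, $\Lambda(2,P)=\Theta(\min\{\sqrt P,1/\sqrt P\})$, and $\sup_P\Lambda(K,P)=\Theta(\ln K/\ln\ln K)$ as $K\to\infty$.
\end{corollary}
The constant in \eqref{eq:old} is thus too large by a factor of order $P$ at high power and of order $1/\sqrt P$ at low power.

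\subsection{Closed-form Results for Two Classes}
By Proposition \ref{prop:floor}, log-concave inputs lie at distances comparable to $R$ or larger, where constant factors matter. For $K=2$ we can treat these distances precisely. In this case $g(s)=\ln2-h(f(s))$ is the capacity at power $s^2$. We write $y_+=\max\{y,0\}$.

\begin{theorem}\label{thm:binary}
Let $K=2$. For a distribution $p$ with finite second moment, put $W=W_2(p,B_{\sqrt P})$.
\begin{enumerate}
\item[(a)] If $P\le16$, then
\begin{equation}\label{eq:exact}
I(p)\ge g\bigl((\sqrt P-W)_+\bigr),
\end{equation}
and $\omega(w)=g(\sqrt P)-g((\sqrt P-w)_+)$ for all $w\ge0$. For each $P\ge17$, some $p\in\C_P$ violates \eqref{eq:exact}.
\item[(b)] For every $P$,
\[I(p)\ge C\Bigl(1-\frac{cW}{\sqrt P}\Bigr)_+^2,\]
where $c=1$ if $P\le16$ and $c=\sqrt2$ otherwise. No constant $c<\sqrt2$ is valid for all $P$.
\item[(c)] For every $P$ and $w$, the loss $\omega(w)$ is attained by a distribution with at most three atoms. For $0<\varepsilon\le\frac12$,
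\[\lim_{P\to\infty}\omega\bigl(\sqrt{\varepsilon P}\bigr)=\ln2-(1-\varepsilon)\,h\Bigl(\frac1{2(1-\varepsilon)}\Bigr).\]
\end{enumerate}
\end{theorem}
At low power, the worst input moves both atoms of $B_{\sqrt P}$ toward zero. At high power, an asymptotically worst input leaves one atom in place and moves part of the other to a bounded logit.

Theorem \ref{thm:binary} improves \eqref{eq:old} at every power. For $P\le16$, part (a) gives the linear constant $\min\{\sqrt P/4,k_0\}$, because $g'(s)\le\min\{s/4,k_0\}$. For $P>16$, part (b) gives the constant $2\sqrt2\,C/\sqrt P<\frac12<K_P$. Part (b) also shows that the example $x_n$ chosen by APM satisfies
\[I(p_{x_n})\ge\Bigl(1-\frac{c}{\sqrt P}\min_{x\in\Ucal_n}W_2(p_x,B_{\sqrt P})\Bigr)_+^2\,\widetilde C_n .\]
The factor is positive whenever some example has $W^2<P/2$. Log-concave inputs can meet this condition at every power: $\mathcal N(0,2P/\pi)$ has $W^2=(1-2/\pi)P$.

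In their algorithm APM-LR, \citet{canal21} approximate $p_x$ by $\mathcal N(\mu,\sigma^2)$ and minimize the score $\mu^2+(\sigma-\sigma_P)^2$, where $\sigma_P=\sqrt{2P/\pi}$. The proof of Theorem \ref{thm:binary} also yields the best guarantee in terms of this score.

\begin{corollary}\label{cor:gauss}
Let $K=2$, $P\le8\pi$ and $\rho=\sqrt{\mu^2+(\sigma-\sigma_P)^2}$. Then
\[I\bigl(\mathcal N(\mu,\sigma^2)\bigr)\ge I\bigl(\mathcal N(0,(\sigma_P-\rho)_+^2)\bigr),\]
with equality when $\mu=0$ and $\sigma\le\sigma_P$.
\end{corollary}

\section{Numerical Comparison}
Table \ref{tab:compare} evaluates the bounds for two classes. The entries come from the formulas above and involve no simulation. The first three rows use $W^2=(1-2/\pi)P$, the smallest squared distance that a Gaussian input can have \citep[Corollary 3.2.1]{canal21}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|l|}
\hline
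$P$ & $W$ & Capacity $C$ & $K_PW$ & New bound & Source\\
\hline
1 & 0.60 & 0.11 & 0.29 & 0.09 & Theorem \ref{thm:binary}(a)\\
4 & 1.21 & 0.33 & 0.87 & 0.25 & Theorem \ref{thm:binary}(a)\\
16 & 2.41 & 0.60 & 2.95 & 0.37 & Theorem \ref{thm:binary}(a)\\
16 & 0.40 & 0.60 & 0.49 & 0.03 & Theorem \ref{thm:binary}(a)\\
100 & 1.00 & 0.69 & 2.72 & 0.17 & Theorem \ref{thm:main}(a)\\
\hline
\end{tabular}
\caption{Upper bounds on $C-I(p)$ in nats, rounded to two decimals. In the first four rows the new bound equals $\omega(W)$.}
\label{tab:compare}
\end{table}

\section{Conclusion}
We have determined how much information is guaranteed by closeness to the capacity-achieving distribution. The answer is sharp up to absolute constants for all softmax channels, and it is exact in several regimes. It supplies both a target and a guarantee for APM with more than two classes. With two classes it gives guarantees that remain nontrivial under a Gaussian prior.

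Like the theorem they improve, our results concern a single query. Apart from Corollary \ref{cor:gauss}, sharpness refers to unrestricted priors, and for $K\ge3$ we do not claim that log-concave inputs come close enough to $p^*$ for Theorem \ref{thm:main} to be informative. The worst-case loss among log-concave inputs remains to be determined, as does a closed form for the binary loss at all distances when $P>16$.

\begin{thebibliography}{99}
\bibitem[Barber and Agakov(2003)]{barber} D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. In \emph{NIPS}, 2003.
\bibitem[Bobkov(1996)]{bobkov} S. Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.}, 24(1), 1996.
\bibitem[Canal et~al.(2019)]{canal19} G. Canal, A. Massimino, M. Davenport, and C. Rozell. Active embedding search via noisy paired comparisons. In \emph{ICML}, 2019. arXiv:1905.04363.
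\bibitem[Canal et~al.(2021)]{canal21} G. Canal, M. Bloch, and C. Rozell. Feedback coding for active learning. In \emph{AISTATS}, PMLR 130:1468--1476, 2021. arXiv:2103.00654.
\bibitem[Cao and Tomamichel(2022)]{cao} M. X. Cao and M. Tomamichel. Comments on ``Channel coding rate in the finite blocklength regime'': on the quadratic decaying property of the information rate function. arXiv:2208.12945, 2022.
\bibitem[Go and Isaac(2022)]{go} J. Go and T. Isaac. Robust expected information gain for optimal Bayesian experimental design using ambiguity sets. arXiv:2205.09914, 2022.
\bibitem[Lindley(1956)]{lindley} D. V. Lindley. On a measure of the information provided by an experiment. \emph{Ann. Math. Statist.}, 27(4), 1956.
\bibitem[MacKay(1992)]{mackay} D. J. C. MacKay. Information-based objective functions for active data selection. \emph{Neural Computation}, 4(4), 1992.
\bibitem[Nguyen et~al.(2010)]{nguyen} X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inf. Theory}, 56(11), 2010.
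\bibitem[Polyanskiy and Wu(2016)]{polyanskiy} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inf. Theory}, 62(7), 2016.
\bibitem[Shayevitz and Feder(2011)]{shayevitz} O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inf. Theory}, 57(3), 2011.
\bibitem[Singh et~al.(2009)]{singh} J. Singh, O. Dabeer, and U. Madhow. On the limits of communication with low-precision analog-to-digital conversion at the receiver. \emph{IEEE Trans. Commun.}, 57(12), 2009.
\bibitem[Verd\'u(1990)]{verdu} S. Verd\'u. On channel capacity per unit cost. \emph{IEEE Trans. Inf. Theory}, 36(5), 1990.
\bibitem[Winkler(1988)]{winkler} G. Winkler. Extreme points of moment sets. \emph{Math. Oper. Res.}, 13(4), 1988.
\bibitem[Zhai et~al.(2023)]{zhai} S. Zhai, T. Likhomanenko, E. Littwin, D. Busbridge, J. Ramapuram, Y. Zhang, J. Gu, and J. Susskind. Stabilizing transformer training by preventing attention entropy collapse. In \emph{ICML}, 2023. arXiv:2303.06296.
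\end{thebibliography}

\appendix
\section{Proofs of Analytical Results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:cap}}
The inequality in the following lemma is that of \citet{zhai}.

\begin{lemma}\label{lem:onehot}
For $\ell\in V$, we have $D(q(\ell)\,\|\,\unif)\le g(|\ell|)$, with equality if and only if $\ell=|\ell|v_k$ for some $k$.
\end{lemma}
\begin{proof}
The cases $K=2$ and $\ell=0$ are immediate. Otherwise, let $\ell$ maximize $F(\ell)=D(q(\ell)\,\|\,\unif)$ on a sphere of positive radius about the origin of $V$. Write $q_k=q_k(\ell)$ and $\bar\ell=\sum_kq_k\ell_k$. We have $\bar\ell>0$, since $\sum_ke^{\ell_k}\ell_k=\sum_k(e^{\ell_k}-1)\ell_k>0$. The partial derivatives $\partial_kF=q_k(\ell_k-\bar\ell)$ sum to zero, so the Lagrange condition is
\[q_k(\ell_k-\bar\ell)=\eta\ell_k\qquad\text{for all }k.\]
Multiplying by $\ell_k$ and summing gives $\eta\sum_k\ell_k^2=\sum_kq_k(\ell_k-\bar\ell)^2$, so $\eta>0$. No coordinate vanishes, and each one solves
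\[e^x(1-\bar\ell/x)=\eta\sum_je^{\ell_j}.\]
The left side is strictly increasing on $(-\infty,0)$ and on $(\bar\ell,\infty)$, and it is nonpositive on $(0,\bar\ell]$. Hence the coordinates take exactly one negative value and one positive value $x>\bar\ell$.

Suppose that two coordinates are positive, say $\ell_1=\ell_2=x$. Then $e_1-e_2$ is tangent to the sphere. In that direction, the second derivative of the Lagrangian $F-\frac\eta2\sum_k\ell_k^2$ is $2q_1(1+x-\bar\ell)-2\eta$. This is positive because $\eta=q_1(1-\bar\ell/x)<q_1$, which contradicts the second-order condition for a maximum. So $\ell$ is a positive multiple of some $v_k$. By symmetry, all $K$ such points on the sphere are maximizers.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cap}]
Let $\lambda=f'(\Delta)/2$ and $\psi(s)=g(s)-\lambda s^2$. For $s>0$, the derivative $\psi'(s)=s(f'(s-b)-f'(\Delta))$ is positive if $|s-b|<\Delta$ and negative if $|s-b|>\Delta$. The only possible maximizers of $\psi$ on $[0,\infty)$ are therefore $0$ and $a$. Moreover, $\psi(a)=-N(a)/2\ge0=\psi(0)$, with equality exactly when $a=a_K$. For $p\in\C_P$, equation \eqref{eq:info} and Lemma \ref{lem:onehot} give
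\[I(p)\le\E g(|L|)\le\psi(a)+\lambda P=\alpha g(a).\]
The last equality holds because either $\alpha=1$ or $\psi(a)=0$.

Equality throughout requires $L\in\{0,av_1,\dots,av_K\}$ almost surely, $\E|L|^2=P$, and $\E q(L)=\unif$. The second condition gives the nonzero atoms total mass $\alpha$, and the third makes their masses equal. Conversely, $S_{\alpha,s}$ has uniform output, so $I(S_{\alpha,s})=\alpha g(s)$ for all $s\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:floor}}
\begin{proof}
Put $t=\sqrt P$. A point mass is at distance at least $t$ from $B_t$, so assume that $p$ is a log-concave density with variance $\sigma^2$ and quantile function $\xi$. The function $1/\xi'=p\circ\xi$ is concave on $(0,1)$, since its almost-everywhere derivative $(\ln p)'\circ\xi$ is nonincreasing \citep[see][]{bobkov}. Hence $\xi'$ is convex, and $\xi'(u)+\xi'(1-u)$ is nonincreasing on $(0,\frac12]$. On that interval, $u(1-3u)$ has integral zero and changes sign once, from positive to negative. It follows that
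\[\int_0^1\xi'(u)\Bigl(\tfrac32u(1-u)-\min\{u,1-u\}\Bigr)du=\frac12\int_0^{1/2}\bigl(\xi'(u)+\xi'(1-u)\bigr)u(1-3u)\,du\ge0.\]
Integrating by parts and then using the Cauchy--Schwarz inequality, we obtain
\[\int_0^1\xi(u)\operatorname{sign}(2u-1)\,du\le\frac32\int_0^1\xi(u)(2u-1)\,du\le\frac{\sqrt3}2\sigma .\]
The quantile coupling is optimal on $\R$, so
\[W_2^2(p,B_t)=\int_0^1\bigl(\xi(u)-t\operatorname{sign}(2u-1)\bigr)^2du\ge\sigma^2-\sqrt3\,t\sigma+t^2\ge\frac{t^2}4 .\]
Finally, $K_P>t/4$, and $C=g(t)\le t^2/8$ because $f'\le\frac14$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
For $s\ge0$ and $z\in V$, define
\[d_{s,j}(z)=s\bigl(q_j(sv_j)-q_j(sv_j+z)\bigr).\]
The first lemma bounds the information loss by a truncation of this quantity. The second expands it in $z$.

\begin{lemma}\label{lem:trunc}
Let $J$ be uniform on $\{1,\dots,K\}$, let $Z\in V$ depend on $J$ in any way, and let $p'$ be the distribution of $L=sv_J+Z$. Then
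\[g(s)-I(p')\le\E\min\{d_{s,J}(Z),\ g(s)+1\}.\]
\end{lemma}
\begin{proof}
Let $Q=\E q(L)$, $\phi_{jk}=\ln(Kq_k(sv_j))$ and $T_j=\sum_kQ_ke^{\phi_{jk}}$. Since $\sum_jq_k(sv_j)=1$ for each $k$, we have $\E T_J=1$. For any positive probability vector $\pi$, the inequality $\ln y\ge1-1/y$ gives
\[D(\pi\,\|\,Q)-\sum_k\pi_k\phi_{jk}=\sum_k\pi_k\ln\frac{\pi_k}{Q_ke^{\phi_{jk}}}\ge1-T_j .\]
By \eqref{eq:g}, $\sum_k\pi_k\phi_{jk}=g(s)-s(q_j(sv_j)-\pi_j)$. Taking $\pi=q(L)$ and $j=J$ shows that $D(q(L)\,\|\,Q)+T_J\ge g(s)+1-d_{s,J}(Z)$. The left side is also nonnegative, so
\[D(q(L)\,\|\,Q)+T_J\ge g(s)+1-\min\{d_{s,J}(Z),\ g(s)+1\}.\]
Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:taylor}
For all $s\ge0$, $j$ and $z\in V$,
\begin{align}
d_{s,j}(z)&\le-g'(s)\ip z{v_j}+\frac s4|z|^2,\label{eq:taylor1}\\
\min\{d_{a,j}(z),\ g(a)+1\}&\le g'(a)|z|+\frac{24\,g(a)}{\Delta^2}|z|^2.\label{eq:taylor2}
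\end{align}
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$, put $\pi=q(sv_j+\tau z)$, $\varphi(\tau)=\pi_j$ and $\bar z=\sum_k\pi_kz_k$. Then $\varphi'=\pi_j(z_j-\bar z)$. Since $\sum_kz_k=0$, this gives
\[\varphi'(0)=f'(s-b)\frac K{K-1}z_j=f'(s-b)\ip z{v_j}.\]
Using $(z_k-z_j)^2\le2|z|^2$, we also have
\[-\varphi''=\pi_j\Bigl(\sum_k\pi_k(z_k-\bar z)^2-(z_j-\bar z)^2\Bigr)\le\pi_j\sum_{k\ne j}\pi_k(z_k-z_j)^2\le2\varphi(1-\varphi)|z|^2 .\]
Taylor's theorem now yields
\begin{equation}\label{eq:taylor0}
d_{s,j}(z)\le-g'(s)\ip z{v_j}+s|z|^2\max_{0\le\tau\le1}\varphi(\tau)(1-\varphi(\tau)),
\end{equation}
which implies \eqref{eq:taylor1}.

For \eqref{eq:taylor2}, take $s=a$. By \eqref{eq:g},
\begin{equation}\label{eq:glower}
g(a)\ge b\int_0^\Delta f'(x)\,dx+\int_0^\Delta xf'(x)\,dx .
\end{equation}
At $\Delta=3$, the two integrals equal $0.452\ldots$ and $0.502\ldots$, respectively.

\emph{Case $\Delta\le3$.} Since $f'$ decreases on $[0,\infty)$, the two integrals divided by $\Delta$ and by $\Delta^2$, respectively, are decreasing in $\Delta$. Hence $g(a)\ge0.15\,b\Delta+\Delta^2/18\ge a\Delta/18$. It follows that $a/4\le4.5\,g(a)/\Delta\le13.5\,g(a)/\Delta^2$, so \eqref{eq:taylor1} implies \eqref{eq:taylor2}.

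\emph{Case $\Delta>3$.} Here \eqref{eq:glower} gives $g(a)\ge0.45\,b+0.5$. If $|z|^2\ge\Delta^2/8$, then
\[g(a)+1\le3g(a)\le24\,g(a)|z|^2/\Delta^2 .\]
If $|z|^2<\Delta^2/8$, then
\[1-\varphi(\tau)\le\frac{1-\varphi(\tau)}{\varphi(\tau)}=\sum_{k\ne j}e^{-a+\tau(z_k-z_j)}\le e^{-\Delta+\sqrt2|z|}\le e^{-\Delta/2}.\]
In addition,
\[a\Delta^2e^{-\Delta/2}=(b\Delta^2+\Delta^3)e^{-\Delta/2}\le16e^{-2}b+216e^{-3}\le2.2\,b+10.8\le24\,g(a).\]
Substituting these two bounds in \eqref{eq:taylor0} gives \eqref{eq:taylor2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $W_2(p,p^*)\le w$ and $r=w/\sqrt\alpha$. Take an optimal coupling $(L,L^*)$ and condition on the event $L^*\ne0$, which has probability $\alpha$. Conditionally, $L^*=av_J$ with $J$ uniform. Write $p'$ for the conditional distribution of $L$ and $\E'$ for the conditional expectation. Since $I$ is concave and nonnegative,
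\begin{equation}\label{eq:reduce}
I(p)\ge\alpha I(p'),\qquad\text{and also}\qquad\E'|L-av_J|^2\le r^2 .
\end{equation}

\emph{Part (a).} Apply Lemma \ref{lem:trunc} with $s=a$, followed by \eqref{eq:taylor2} and \eqref{eq:reduce}:
\[C-I(p)\le\alpha\bigl(g(a)-I(p')\bigr)\le\alpha g'(a)r+24\,\alpha g(a)\frac{r^2}{\Delta^2}=\kappa w+24\,C\frac{w^2}{R^2}.\]

\emph{Part (c).} We expand around the claimed worst input. Put $s=a-r\ge0$ and $Z=L-sv_J$. By \eqref{eq:reduce}, $\E'|Z-rv_J|^2\le r^2$, which means that $\E'|Z|^2\le2r\E'\ip Z{v_J}$. Lemma \ref{lem:trunc} and \eqref{eq:taylor1} then give
\[g(s)-I(p')\le-g'(s)\E'\ip Z{v_J}+\frac s4\E'|Z|^2\le s\Bigl(\frac14-\frac{f'(\Delta-r)}{2r}\Bigr)\E'|Z|^2\le0 .\]
Thus $I(p)\ge\alpha g(a-r)$. Equality holds for $S_{\alpha,a-r}$, which lies in $\C_P$ and within distance $w$ of $p^*$. The conditions on $r$ hold for all small $w$, so $\omega(w)/w\to\sqrt\alpha\,g'(a)=\kappa$.

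\emph{Part (b).} Let $w\le R$, so that $r\le\Delta\le a$. The input $S_{\alpha,a-r}$ shows that
\begin{equation}\label{eq:low1}
\omega(w)\ge\alpha\int_{a-r}^axf'(x-b)\,dx\ge\alpha f'(\Delta)\frac{ar}2=\frac{\kappa w}2 .
\end{equation}
For a second input, move a fraction $w^2/R^2$ of each atom $av_k$ of $p^*$ to $bv_k$. The squared transport cost is $w^2$, the power does not increase, and the output stays uniform. Hence
\begin{equation}\label{eq:low2}
\omega(w)\ge\alpha\bigl(g(a)-g(b)\bigr)\frac{w^2}{R^2}.
\end{equation}

We claim that $g(a)-g(b)\ge g(a)/12$. For $K=2$ this holds because $g(b)=0$. For $K\ge3$ we first show that $\Delta>\frac15$. By \eqref{eq:N},
\[b^{-2}N\bigl(b+\tfrac15\bigr)=\int_{-\infty}^{1/5}(1+x/b)_+^2\,f''(x)\,dx .\]
The integrand is nondecreasing in $b$, since $f''(x)$ has the sign of $-x$. For $K=3$ and $s=\ln2+\frac15$, formula \eqref{eq:g} gives $sg'(s)=0.1974\ldots$ and $2g(s)=0.1968\ldots$, so $N(s)>0$. Therefore $N(b+\frac15)>0$ for all $K\ge3$, and $\Delta\ge a_K-b>\frac15$. Now $g(b)\le b\int_{-b}^0f'\le b/2$, while
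\[g(a)-g(b)\ge b\int_0^{1/5}f'(x)\,dx=\frac b2\tanh\frac1{10}\ge\frac{g(b)}{11}.\]
This proves the claim.

By \eqref{eq:low2}, we get $\omega(w)\ge Cw^2/(12R^2)$. Together with \eqref{eq:low1}, this gives $14\,\omega(w)\ge\kappa w+Cw^2/R^2$. For $w\ge R$, we have $C\ge\omega(w)\ge\omega(R)\ge C/12$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:linear}}
\begin{proof}
Since $N(a)\le0$, we have $\kappa\le2\sqrt\alpha\,g(a)/a\le2C/R$. For $w\le R/6$, Theorem \ref{thm:main}(a) gives $\omega(w)\le(2+4)Cw/R$. For larger $w$, we have $\omega(w)\le C\le6Cw/R$. The lower bound follows from $\omega(R)\ge C/12$.

For $K=2$, we have $C/R=g(\sqrt P)/\sqrt P$, and $g(s)=\Theta(\min\{s^2,1\})$ by \eqref{eq:g}.

For $K\ge3$, the ratio $C/R=\sqrt\alpha\,g(a)/\Delta$ is at most $\ln K/(a_K-b)$ for every $P$, and it is at least $g(b)/(a_K-b)$ at $P=a_K^2$. By \eqref{eq:g}, $g(b)\sim\frac12\ln K$. The derivative of $g(s)/s^2$ has the sign of $N(s)$, so $a_K$ maximizes $g(s)/s^2$. Hence
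\[\frac{2g(b)}{b^2}\le\frac{2g(a_K)}{a_K^2}=f'(a_K-b)\le\frac{2\ln K}{b^2}.\]
Thus $f'(a_K-b)=\Theta(1/\ln K)$, and $a_K-b=\ln\ln K+O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:binary}}
In this section $K=2$, and inputs are real. Let
\[G(m,s)=I\bigl(\tfrac12\delta_{m+s}+\tfrac12\delta_{m-s}\bigr).\]
This function is smooth, nonnegative and even in each variable, and $G(0,s)=g(s)$ for $s\ge0$. The main step compares an off-center pair of atoms with a centered pair.

\begin{lemma}\label{lem:center}
For all $m\in\R$ and $s\ge0$, we have $G(m,s)\ge g(se^{-m^2/8})$.
\end{lemma}
\begin{proof}
We may assume that $m,s>0$. Define $\nu\in(m-s,m+s)$ by $2f(\nu)=f(m+s)+f(m-s)$, and put
\[A_+=(m+s-\nu)f'(m+s)>0,\qquad A_-=(\nu-m+s)f'(m-s)>0 .\]
We differentiate $G=h(f(\nu))-\frac12h(f(m+s))-\frac12h(f(m-s))$, using $h'(f(\ell))=-\ell$. This gives $2\partial_sG=A_++A_-$ and $2\partial_mG=A_+-A_-$.

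Let $x=\tanh(m/2)$ and $y=\tanh(s/2)$. Since $2f(\ell)-1=\tanh(\ell/2)$, the addition formulas give
\[\tanh\frac\nu2=\frac{x(1-y^2)}{1-x^2y^2},\qquad\tanh\frac{m-\nu}2=xy^2,\qquad\frac{f'(m-s)}{f'(m+s)}=\Bigl(\frac{1+xy}{1-xy}\Bigr)^2 .\]
In particular $0<m-\nu<s$, and
\begin{equation}\label{eq:ratio}
-\frac{\partial_mG}{\partial_sG}=\tanh\Bigl(\frac12\ln\frac{A_-}{A_+}\Bigr)=\tanh\Bigl(2\artanh(xy)-\artanh\frac{m-\nu}s\Bigr).
\end{equation}
Applying the Cauchy--Schwarz inequality to the series $\artanh z=\sum_{k\text{ odd}}z^k/k$ shows that
\[\artanh(xy)^2\le\artanh(x)\artanh(xy^2)=\frac{m(m-\nu)}4 .\]
By the inequality of arithmetic and geometric means,
\[2\artanh(xy)\le\sqrt{m(m-\nu)}\le\frac{ms}4+\frac{m-\nu}s\le\frac{ms}4+\artanh\frac{m-\nu}s .\]
So the ratio in \eqref{eq:ratio} is at most $\tanh(ms/4)\le ms/4$; that is, $\partial_mG+\frac{ms}4\partial_sG\ge0$. For each $s_0>0$, the function $m\mapsto G(m,s_0e^{m^2/8})$ is therefore nondecreasing on $[0,\infty)$. Its value at $m=0$ is $g(s_0)$, which proves the lemma.
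\end{proof}

\begin{lemma}\label{lem:disc}
If $0<t\le4$ and $\rho=\sqrt{m^2+(s-t)^2}<t$, then $se^{-m^2/8}\ge t-\rho$.
\end{lemma}
\begin{proof}
Put $s_0=t-\rho$, so that $s\ge s_0>0$. Since $(s+s_0)(2t-s-s_0)\le t^2\le16$,
\[m^2=(s-s_0)(2t-s-s_0)\le16\,\frac{s-s_0}{s+s_0}\le16\artanh\frac{s-s_0}{s+s_0}=8\ln\frac s{s_0}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:clip}
Replacing $L$ by its projection $\Pi L$ onto a closed interval does not increase $I$.
\end{lemma}
\begin{proof}
Binary relative entropy decreases when either argument moves toward the other. For any $\ell$ and $\nu$, either $\Pi\ell=\Pi\nu$, or the two projections lie between $\ell$ and $\nu$ in the same order. Thus $D(q(\Pi\ell)\,\|\,q(\Pi\nu))\le D(q(\ell)\,\|\,q(\nu))$. Choose $\nu$ with $q(\nu)=\E q(L)$ and apply \eqref{eq:info}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
Let $t=\sqrt P$, and take an optimal coupling $(L,L^*)$ of $p$ and $B_t$. Let $L_+$ and $L_-$ be independent, with the conditional distributions of $L$ given $L^*=t$ and given $L^*=-t$. Put
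\[M=\frac{L_++L_-}2,\qquad S=\frac{L_+-L_-}2,\qquad\rho^2=M^2+(S-t)^2=\frac{(L_+-t)^2+(L_-+t)^2}2 .\]
The distribution $p$ is the average of the random measure $\frac12\delta_{L_+}+\frac12\delta_{L_-}$. By concavity of $I$,
\begin{equation}\label{eq:pairs}
I(p)\ge\E G(M,S),\qquad\text{while}\qquad\E\rho^2=W^2 .
\end{equation}

\emph{Part (a).} Let $t\le4$ and $\Psi(u)=g((t-\sqrt u)_+)$. Lemmas \ref{lem:center} and \ref{lem:disc} give $G(M,S)\ge\Psi(\rho^2)$ when $\rho<t$, and this is trivial when $\rho\ge t$.

We check that $\Psi$ is convex. For $0<u<t^2$ and $s=t-\sqrt u$, we have $-\Psi'(u)=sf'(s)/(2(t-s))$. The logarithmic derivative of this expression in $s$ is
\[\frac1s+\frac1{t-s}-\tanh\frac s2\ge\frac4t-1\ge0 .\]
So $\Psi'$ is nondecreasing on $(0,t^2)$. It tends to zero at $t^2$ and vanishes afterwards, so $\Psi$ is convex on $[0,\infty)$. Jensen's inequality and \eqref{eq:pairs} give $I(p)\ge\Psi(W^2)$, which is \eqref{eq:exact}. The input $B_{(t-w)_+}$ attains the stated value of $\omega(w)$.

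Now let $t\ge\sqrt{17}$. Consider $p=\frac12\delta_{m+2}+\frac12\delta_{m-2}$ with small $m>0$. This input lies in $\C_P$, and $W^2=m^2+(t-2)^2$. At $s=2$, the right side of \eqref{eq:ratio} is $\gamma m+O(m^3)$, where $\gamma=\tanh1-\frac12\tanh^21=0.4715\ldots$. Hence
\[I(p)=g(2)-\frac{\gamma\,g'(2)}2m^2+O(m^4),\qquad g(t-W)=g(2)-\frac{g'(2)}{2(t-2)}m^2+O(m^4).\]
Since $\gamma(t-2)>0.4715\cdot2.123>1$, inequality \eqref{eq:exact} fails for small $m$.

\emph{Part (b).} Because $f'$ decreases on $[0,\infty)$, we have $g(\beta t)\ge\beta^2g(t)$ for $0\le\beta\le1$. For $P\le16$, the claim then follows from (a). For general $P$, note that $L_+\ge t-\sqrt2\rho$ and $L_-\le-(t-\sqrt2\rho)$. By Lemma \ref{lem:clip},
\[G(M,S)\ge g\bigl((t-\sqrt2\rho)_+\bigr)\ge C\bigl(1-\sqrt2\rho/t\bigr)_+^2 .\]
The right side is convex and nonincreasing in $\rho$, and $\E\rho\le W$, so \eqref{eq:pairs} gives the bound. By part (c) with $\varepsilon=\frac12$, proved next, there are inputs with $W\le t/\sqrt2$ whose information tends to zero as $P\to\infty$. This excludes every $c<\sqrt2$.

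\emph{Part (c).} Projection onto $[-t,t]$ increases neither $I$ nor the distance to $B_t$, and its result lies in $\C_P$. So $C-\omega(w)$ is the infimum of $I$ of the first marginal over distributions of $(L,L^*)$ on $[-t,t]\times\{-t,t\}$ with
\[\Pr(L^*=t)=\tfrac12,\qquad\E(L-L^*)^2\le w^2 .\]
This set is convex and weakly compact, and the objective is concave and continuous. By Bauer's principle, the minimum is attained at an extreme point. An extreme point has at most three atoms, by a standard argument \citep{winkler}. If four disjoint sets had positive mass, we could reweight them in two opposite directions while preserving the total mass and both constrained quantities.

For the limit, let $\Phi(\varepsilon)=(1-\varepsilon)h(1/(2(1-\varepsilon)))$. Since $C\to\ln2$, we must show that the least information subject to $W^2\le\varepsilon t^2$ tends to $\Phi(\varepsilon)$.

For the upper bound, fix $0<\beta<\varepsilon$ and define $m$ by $f(m)=(\frac12-\beta)/(1-\beta)$. For large $t$, the input
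\[\tfrac12\delta_{-t}+\bigl(\tfrac12-\beta\bigr)\delta_t+\beta\delta_m\]
lies in $\C_P$ and has $W^2\le\beta(t-m)^2\le\varepsilon t^2$. Its output probability tends to $f(m)$, so its information tends to $(1-\beta)h(f(m))=\Phi(\beta)$. Now let $\beta\uparrow\varepsilon$.

For the lower bound we may assume that $\varepsilon<\frac12$, since $\Phi(\frac12)=0$. Put $s=\sqrt t$ and $\varepsilon'=\varepsilon t^2/(t-s)^2$, and take $t$ so large that $s<t$ and $\varepsilon'<\frac12$. For an input with $W^2\le\varepsilon t^2$, let
\[x=\Pr(L^*=t,\ L\ge s),\qquad y=\Pr(L^*=-t,\ L\le-s).\]
By Markov's inequality, $(x,y)$ lies in the triangle $x,y\le\frac12$, $x+y\ge1-\varepsilon'$. Project $L$ onto $[-s,s]$. Lemma \ref{lem:clip} and concavity give
\[I(p)\ge(x+y)\,I\Bigl(\frac{x\delta_s+y\delta_{-s}}{x+y}\Bigr)\ge(x+y)\,h\Bigl(\frac x{x+y}\Bigr)-h(f(s)).\]
The last step uses the fact that a binary symmetric channel does not decrease entropy. The function $(x+y)h(x/(x+y))$ is concave, so its minimum on the triangle occurs at a vertex. Its values at the vertices are $\ln2$, $\Phi(\varepsilon')$ and $\Phi(\varepsilon')$. Thus $I(p)\ge\Phi(\varepsilon')-h(f(\sqrt t))$, and this bound tends to $\Phi(\varepsilon)$.
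\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}
\begin{proof}
Let $X$ be standard normal. The distribution $\mathcal N(\mu,\sigma^2)$ is the average of $\frac12\delta_{\mu+\sigma|X|}+\frac12\delta_{\mu-\sigma|X|}$. We apply concavity of $I$, then Lemma \ref{lem:center}, then Lemma \ref{lem:disc} with $t=\sigma_P\le4$:
\[I\bigl(\mathcal N(\mu,\sigma^2)\bigr)\ge\E G(\mu,\sigma|X|)\ge\E g\bigl(\sigma e^{-\mu^2/8}|X|\bigr)\ge\E g\bigl((\sigma_P-\rho)_+|X|\bigr).\]
A centered Gaussian input has uniform output, so by \eqref{eq:info} the last expression equals $I(\mathcal N(0,(\sigma_P-\rho)_+^2))$. If $\mu=0$ and $\sigma\le\sigma_P$, then $\sigma_P-\rho=\sigma$, and equality holds.
\end{proof}

\end{document}
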